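\documentclass[acmsmall,screen,nonacm]{acmart}

\usepackage{algorithmic,amsmath,amsthm,float}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RN}{\textnormal{RN}}
\newcommand{\ulp}{\textnormal{ulp}}
\newcommand{\lsb}{\textnormal{lsb}}
\newcommand{\F}{\mathbb{F}}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}
\title{Correct rounding of $ab+cd$ and other expressions without tests in binary floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Graillat, Muller, and Ogita compute the correctly rounded sum of two double-word numbers with at most $25$ floating-point operations and $4$ tests, in precision $p\geq 6$. We show that $23$ operations and no test suffice, for $p\geq 5$. The setting is the same: binary arithmetic, rounding to nearest with ties to even, a fused multiply-add (FMA), and an unbounded exponent range. Still without tests, we correctly round $ab+cd$ in $27$ operations, $abc$ in $11$ operations (instead of $31$), and the sum of $n\geq 3$ floating-point numbers in $3n^2+4n-6$ operations. In this setting, no test-free program that uses only $+$, $-$, $\times$, and $\div$ correctly rounds the sum of two double-word numbers.
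\end{abstract}

\maketitle

\section{Introduction}

Complex products, $2\times 2$ determinants, and plane rotations all require the evaluation of $ab+cd$. Graillat, Muller, and Ogita~\cite{GMO} reduce the correct rounding of this expression, and of $a+b+cd$, $a+b+c+d$, and $abc$, to the correct rounding of the sum of two double-word numbers. Their main result~\cite[Theorem~4.2]{GMO} solves that problem with at most $25$ floating-point operations and $4$ tests, in precision $p\geq 6$. They point out that the branches are an obstacle to vectorization.

We show that, under the same assumptions on the arithmetic, all the tests can be removed and the number of operations lowered at the same time. Our algorithm is a fixed sequence of $20$ additions or subtractions and $3$ fused multiply-adds, and it is correct for $p\geq 5$ (Theorem~\ref{th:main}). It contains no comparison, selection, absolute value, or bit manipulation. The same technique gives an $11$-operation algorithm for $abc$ (Theorem~\ref{th:abc}), and extends from four terms to any number of terms, hence to dot products and polynomials (Theorem~\ref{th:sum} and Corollary~\ref{cor:poly}). With an unbounded exponent range, the four basic operations alone do not allow the tests to be removed (Theorem~\ref{th:nofma}).

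\subsection{Notation and assumptions}

Throughout the paper, $p\geq 5$ and $u=2^{-p}$. The set of floating-point (FP) numbers is
\[
\F=\{M\cdot 2^k : M,k\in\mathbb{Z},\ |M|<2^p\}.
\]
As in~\cite{GMO}, the exponent is unbounded, so the correctness results carry over to IEEE~754 arithmetic when no operation underflows or overflows. We write $\RN$ for rounding to nearest with ties to even. An FMA returns $\RN(ab+c)$ and counts as one operation.

We set $\ulp(x)=2^{\lfloor\log_2|x|\rfloor-p+1}$ for real $x\neq 0$, and $\ulp(0)=0$. ``Multiple'' always means integer multiple, and $\lsb(x)$ is the largest power of $2$ of which the nonzero FP number $x$ is a multiple. A \emph{midpoint} is the mean of two consecutive FP numbers. For nonzero $x\in\F$, we call $\chi^+(x)$ and $\chi^-(x)$ the distances from $x$ to the nearest midpoints above and below it. They are powers of $2$, they lie between $\frac14\ulp(x)$ and $\frac12\ulp(x)$, and they are at least $\frac u2|x|$. A \emph{double-word} (DW) number is a pair $(x_h,x_\ell)\in\F^2$ with $x_h=\RN(x_h+x_\ell)$.

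We need three classical transformations~\cite{Dekker,Knuth,Handbook}.
\begin{itemize}
\item Fast2Sum$(a,b)$ returns $s=\RN(a+b)$ and $\RN(b-\RN(s-a))$, in $3$ operations.
\item 2Sum$(a,b)$ computes $s=\RN(a+b)$, $a'=\RN(s-b)$, and $b'=\RN(s-a')$, and returns $s$ and $\RN(\RN(a-a')+\RN(b-b'))$, in $6$ operations. The output is a DW number whose sum is $a+b$.
\item 2ProdFMA$(a,b)$ returns $\pi=\RN(ab)$ and $\RN(ab-\pi)$, in $2$ operations. The output is a DW number whose sum is $ab$.
\end{itemize}
The following properties are standard. We often use the first two without mention.
\begin{enumerate}
\item[(P1)] $\RN$ is odd, nondecreasing, and commutes with multiplication by powers of $2$. The error $|\RN(x)-x|$ is at most $\frac12\ulp(x)$, at most $\frac{u}{1+u}|x|$, and at most $|f-x|$ for every $f\in\F$. If $a,b\in\F$, then $a+b-\RN(a+b)\in\F$.
\item[(P2)] $\RN(x)$ is a multiple of $\ulp(x)$, and of $2\,\ulp(x)$ if $x$ is a midpoint. If $x$ is a multiple of a power of two $\rho$, then so is $\RN(x)$; if moreover $|x|\leq 2^p\rho$, then $x\in\F$.
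\item[(P3)] Let $a,b\in\F$. If $b=0$ or $a$ is a multiple of $\ulp(b)$, then $\RN(a+b)-a\in\F$, and Fast2Sum$(a,b)$ returns a DW number whose sum is $a+b$~\cite{Dekker,ROO1}.
\item[(P4)] In 2Sum, the differences $s-a'$ and $a-a'$ belong to $\F$.
\end{enumerate}
Property (P4) is part of the usual proof of 2Sum. If $\ulp(b)\geq\ulp(a)$, it holds because $a'=s-b$ by (P3). Otherwise (P3) applies to $(s,-b)$, and $|a+b-s|\leq\ulp(a)$, so that Sterbenz's lemma applies to $a-a'$.

\subsection{Earlier solutions}

Kahan's algorithm evaluates $ab+cd$ in four operations with relative error at most $2u$~\cite{JLM}, but its result is not always correctly rounded. The branch-free networks studied by Zhang and Aiken~\cite{ZA} likewise come with error bounds rather than with correct rounding.

Boldo and Melquiond~\cite{BM} correctly round the sum of three FP numbers by means of an addition rounded to odd, which records whether a discarded tail is nonzero. That rounding usually has to be emulated. Lauter~\cite{Lauter} gives software implementations of $\RN(a+b+c)$ and $\RN(ab+cd)$, and Graillat and Muller~\cite{GM} obtain $\RN(a+b+c)$ from rounded-to-nearest operations and tests. Longer sums are handled by algorithms with data-dependent loops, such as those of Rump, Ogita, and Oishi~\cite{ROO2} and, for rounding to odd, of Park et al.~\cite{OddDot}. On the negative side, Kornerup et al.~\cite{KLLM} prove that, with an unbounded exponent range, no fixed sequence of rounded-to-nearest additions and subtractions computes $\RN(a+b+c)$.

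The closest work is~\cite{GMO}. Its first algorithm uses at most $30$ operations and $5$ tests, and is valid for $p\geq2$. Its second and faster one spends $22$ operations on writing the exact sum as $w_h+w_\ell+r$, with $(w_h,w_\ell)$ a DW number, and on computing $\RN(r)$. It then tests whether $w_\ell=0$, whether $w_h+w_\ell$ is a midpoint, and whether $r$ is nonzero with the sign of $w_\ell$.

We keep the order of the additions of that algorithm, and hence the pair $(w_h,w_\ell)$. From its midpoint test~\cite[Theorem~2.1]{GMO} we also take the idea of using FMAs to enlarge $w_\ell$ slightly and then scale it back. We make two changes. First, we arrange for the exact product inside an FMA to be a midpoint whenever $w_h+w_\ell$ is one. As is well known from work on emulating the FMA, the result then depends on the sign of the addend, however small the addend is, and we use this in place of the tests. Second, we do not compute the two rounding errors that make up $r$. We approximate their sum directly, which saves two operations.

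\section{Preliminary results}

\subsection{Replacing the tests by three FMAs}

Define
\[
(\beta,L)=\begin{cases}(3u,\ 1+4u)&\text{if $p$ is even,}\\ (12u,\ 1+12u)&\text{if $p$ is odd,}\end{cases}
\qquad
\alpha=\frac{L+u}{\beta},
\qquad
\kappa=\begin{cases}23/32&\text{if }p=5,\\ 117/128&\text{if }p=7,\\ 2-L&\text{otherwise.}\end{cases}
\]
Thus $\alpha=(2^p+5)/3$ for even $p$, and $\alpha=(2^p+13)/12$ for odd $p$. Both numerators are divisible by $3$, so $\alpha$ is an FP number, as are $\beta$, $L$, and $\kappa$. The product $\alpha\beta=L+u$ is the midpoint between $L$ and $L+2u$. Since $L$ is a multiple of $4u$,
\begin{equation}\label{eq:L}
\RN(L+u)=L,\qquad \RN(1+\beta)=L,\qquad 1+\beta\geq L-u.
\end{equation}
The number $1-\kappa L$ equals $16u^2$ for even $p$, $144u^2$ for odd $p\geq 9$, $3u/8$ for $p=5$, and $u/32$ for $p=7$. It always lies in $(0,u/2)$. As $\kappa>1/2$, we get
\begin{equation}\label{eq:kappa}
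1-\frac u2<\kappa L<1<\kappa(L+2u).
\end{equation}

\begin{algorithm}[H]
\caption{\textbf{--~FinalRound}$(w_h,w_\ell,v)$. Three FMAs with the precomputed constants $\alpha$, $\beta$, $\kappa$.}
\label{alg:final}
\begin{algorithmic}[0]
\STATE $\varphi\gets\RN(\alpha w_\ell+v)$
\STATE $\omega\gets\RN(\beta\varphi+v)$
\STATE $z\gets\RN(\kappa\omega+w_h)$
\RETURN $z$
\end{algorithmic}
\end{algorithm}

The addend $v$ of the second line breaks the tie when $|w_\ell|$ is a power of $2$. The addend $v$ of the first line compensates for the factor $\kappa$ when $w_\ell=0$. The output is $z=\RN(w_h+\Phi(w_\ell,v))$, where
\[
\Phi(w,v)=\kappa\cdot\RN\bigl(\beta\,\RN(\alpha w+v)+v\bigr).
\]
By (P1), $\Phi$ is nondecreasing in each argument, $\Phi(-w,-v)=-\Phi(w,v)$, and $\Phi(2w,2v)=2\Phi(w,v)$. The next lemma locates $\Phi(w,v)$ with respect to the powers of $2$.

\begin{lemma}\label{lem:phi}
Let $\chi$ be a power of $2$, and let $w,v\in\F$.
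\begin{enumerate}
\item[(a)] If $v>0$, then $\Phi(\chi,v)>\chi$. If $v\leq 0$, then $\Phi(\chi,v)<\chi$.
\item[(b)] If $w<\chi$ and $v\leq\frac23(\chi-w)$, then $\Phi(w,v)<\chi$.
\item[(c)] We have $(1-\frac u2)\chi<\Phi(0,\chi)<\chi$. If $v>\chi$, then $\Phi(0,v)>\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, we may take $\chi=1$. Let $Y=\beta\,\RN(\alpha w+v)+v$. By \eqref{eq:L} and \eqref{eq:kappa}, $\Phi(w,v)<1$ if $Y\leq L+u$, and $\Phi(w,v)>1$ if $Y>L+u$.

(a) Here $w=1$. If $v>0$, then $\RN(\alpha+v)\geq\alpha$, so $Y>\alpha\beta=L+u$. If $v\leq0$, then $\RN(\alpha+v)\leq\alpha$, so $Y\leq L+u$.

(b) Let $\Delta=1-w$. Since $w\in\F$, we have $\Delta\geq u$. For both parities of $p$, $(\alpha-\frac23)\beta=L+u-\frac23\beta>1$, and therefore
\[
\alpha w+v\leq\alpha-\left(\alpha-\tfrac23\right)\Delta\leq\alpha-D_0,\qquad\text{where } D_0=\Delta/\beta .
\]
Let $D=\alpha-\RN(\alpha-D_0)$. We claim that $D\geq\frac23D_0$.

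Put $U=3u/(2\beta)$, that is, $U=1/2$ for even $p$ and $U=1/8$ for odd $p$. Then $2^{p-1}U<\alpha<2^pU$, so $\ulp(\alpha)=U$ and the FP number preceding $\alpha$ is $\alpha-U$. From $D_0\geq u/\beta>U/2$ we obtain $D\geq U$. If $D_0\leq2\alpha$, then $|\alpha-D_0|\leq\alpha$, so $|D-D_0|\leq U/2\leq D/2$. If $D_0>2\alpha$, then $|D-D_0|\leq uD_0$. The claim follows in both cases. Hence
\[
Y\leq\beta(\alpha-D)+\tfrac23\Delta\leq L+u .
\]

(c) Here $w=0$ and $Y=(1+\beta)v$. For $v=1$, \eqref{eq:L} gives $\Phi(0,1)=\kappa L$, and \eqref{eq:kappa} applies. If $v>1$, then $v\geq1+2u$, so $Y>1+\beta+2u\geq L+u$.
\end{proof}

\subsection{Conditions under which the final rounding is correct}

\begin{lemma}\label{lem:final}
Let $w_h,w_\ell,v\in\F$ with $w_h\neq0$, and let $r$ be a real number. Then
\[
\textnormal{FinalRound}(w_h,w_\ell,v)=\RN(w_h+w_\ell+r)
\]
in each of the following two situations.
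\begin{enumerate}
\item[(A)] $w_\ell\neq0$, and
\begin{enumerate}
\item[(i)] $-\chi^-(w_h)\leq w_\ell\leq\chi^+(w_h)$, and $\RN(w_h+w_\ell)=w_h$ if $r=0$;
\item[(ii)] $|r|\leq\frac12\lsb(w_\ell)$;
\item[(iii)] $|v-r|\leq\frac13|r|$.
\end{enumerate}
\item[(B)] $w_\ell=0$ and $\max\{|r|,|v|\}<\frac u2|w_h|$.
\end{enumerate}
Condition (i) holds in particular if $(w_h,w_\ell)$ is a DW number.
\end{lemma}

\begin{proof}
Write $\chi=\chi^+(w_h)$, $\chi'=\chi^-(w_h)$, and $S=w_h+w_\ell+r$, and let $z$ be the output.

(A) Changing all signs if necessary, assume $w_\ell>0$. Let $\rho=\lsb(w_\ell)$, so that $\rho\leq w_\ell\leq\chi$. By (ii) and (iii), $|v|\leq\frac23\rho$, and $v$ and $r$ are both positive, both negative, or both zero. We have $S>w_h$. Lemma~\ref{lem:phi}(b), applied to $-w_\ell$, $-v$, and $\chi'$, gives $\Phi(w_\ell,v)>-\chi'$.
\begin{itemize}
\item If $w_\ell<\chi$, then $\chi-w_\ell\geq\rho$. Hence $w_\ell+r<\chi$, and $\Phi(w_\ell,v)<\chi$ by Lemma~\ref{lem:phi}(b). So $z=w_h=\RN(S)$.
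\item If $w_\ell=\chi$ and $r\leq0$, then $\RN(S)=w_h$, where we use (i) when $r=0$. Lemma~\ref{lem:phi}(a) gives $\Phi(w_\ell,v)<\chi$, so $z=w_h$.
\item If $w_\ell=\chi$ and $r>0$, then $w_\ell+r\in(\chi,2\chi)$. Also $\Phi(w_\ell,v)\in(\chi,2\chi)$, by Lemma~\ref{lem:phi}(a) and by Lemma~\ref{lem:phi}(b) applied with $2\chi$. So $z=w_h+2\chi=\RN(S)$.
\end{itemize}

(B) Both $r$ and $v$ lie in $(-\chi',\chi)$. By monotonicity and Lemma~\ref{lem:phi}(c), so does $\Phi(0,v)$. Hence $z=w_h=\RN(S)$.
\end{proof}

In each of our algorithms, condition (ii) will come from the following observation.

\begin{lemma}\label{lem:tail}
Let $\eta$ be a power of $2$, let $X$ be a nonzero multiple of $\eta$, and let $|\theta|\leq\eta/2$. Then $e=\RN(X)$ satisfies $|X+\theta-e|\leq\frac12\lsb(e)$.
\end{lemma}

\begin{proof}
If $e=X$, then $\eta\leq\lsb(e)$ and we are done. Otherwise, let $G=\ulp(X)$. The error $X-e$ is a nonzero multiple of $\eta$, so $\eta\leq G/2$. If $|X-e|<G/2$, then $|X-e|\leq G/2-\eta$, and $|X+\theta-e|<G/2\leq\frac12\lsb(e)$. If $|X-e|=G/2$, then $X$ is a midpoint, so $\lsb(e)\geq2G$, whereas $|X+\theta-e|\leq3G/4$.
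\end{proof}

\section{An algorithm without tests for the sum of two DW numbers}

Let $S=(x_h+x_\ell)+(y_h+y_\ell)$. Algorithm~\ref{alg:main} computes $\RN(S)$ in $23$ operations. Lines 4 and 5 cut $e_h$ into three pieces $s'$, $x'$, $y'$, one for each of the terms $s_\ell$, $x_\ell$, $y_\ell$, in the way 2Sum cuts a rounded sum into two pieces.

\begin{algorithm}[H]
\caption{\textbf{--~NoTest-DWPlusDW}$(x_h,x_\ell,y_h,y_\ell)$. The comments count operations.}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $(s_h,s_\ell)\gets\textnormal{2Sum}(x_h,y_h)$ \hfill // 6
\STATE $t_h\gets\RN(x_\ell+y_\ell)$ \hfill // 1
\STATE $e_h\gets\RN(t_h+s_\ell)$ \hfill // 1
\STATE $g\gets\RN(e_h-s_\ell)$; \quad $s'\gets\RN(e_h-g)$ \hfill // 2
\STATE $x'\gets\RN(g-y_\ell)$; \quad $y'\gets\RN(g-x')$ \hfill // 2
\STATE $\delta_s\gets\RN(s_\ell-s')$; \quad $\delta_x\gets\RN(x_\ell-x')$; \quad $\delta_y\gets\RN(y_\ell-y')$ \hfill // 3
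\STATE $\delta\gets\RN(\delta_x+\delta_y)$; \quad $v\gets\RN(\delta+\delta_s)$ \hfill // 2
\STATE $(w_h,w_\ell)\gets\textnormal{Fast2Sum}(s_h,e_h)$ \hfill // 3
\STATE $z\gets\textnormal{FinalRound}(w_h,w_\ell,v)$ \hfill // 3
\RETURN $z$
\end{algorithmic}
\end{algorithm}

In this section, $(x_h,x_\ell)$ and $(y_h,y_\ell)$ are DW numbers. If $x_h=y_h=0$, all variables are zero and the result is correct, so we exclude this case. The analysis uses the quantities
\[
t_\ell=x_\ell+y_\ell-t_h,\qquad e_\ell=t_h+s_\ell-e_h,\qquad r=e_\ell+t_\ell=S-s_h-e_h,
\]
none of which is computed, as well as
\[
\mu=\max\{\ulp(x_h),\ulp(y_h)\},\qquad\lambda=\min\{\ulp(x_h),\ulp(y_h)\}.
\]
One of $|x_\ell|$, $|y_\ell|$ is at most $\lambda/2$, and the other is at most $\mu/2$. If $s_\ell\neq0$ or $t_\ell\neq0$, then $\lambda>0$ and $s_\ell$ is a multiple of $\lambda$.

We first justify line 8 and bound $r$. The argument with $\eta$ below comes from the proof of~\cite[Theorem~4.2]{GMO}.

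\begin{lemma}\label{lem:r}
The following statements hold.
\begin{enumerate}
\item[(a)] $s_h$ is a multiple of $\mu/2$. If $s_\ell\neq0$, then $\ulp(x_h+y_h)\geq\mu/2$.
\item[(b)] $(w_h,w_\ell)$ is a DW number, and $S=w_h+w_\ell+r$.
\item[(c)] $|e_\ell|\leq2|r|$. If $w_\ell\neq0$, then $|r|\leq\frac12\lsb(w_\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\lambda\geq\mu/2$, then $x_h+y_h$ is a multiple of $\mu/2$, which implies both claims. Otherwise $\lambda\leq\mu/4$, so $|x_h+y_h|\geq2^{p-1}\mu-2^p\lambda\geq2^{p-2}\mu$. Then $\ulp(x_h+y_h)\geq\mu/2$, and both claims follow again.

(b) Since $|x_h+y_h|<2^{p+1}\mu$, we have $|s_\ell|\leq\mu$. Also $|t_h|\leq\mu$. Hence $|e_h|\leq2\mu$ and $\ulp(e_h)\leq4u\mu\leq\mu/2$. By (a), property (P3) applies to $(s_h,e_h)$.

(c) There is a power of two $\eta$ such that $t_h+s_\ell$ is a multiple of $\eta$ and $|t_\ell|\leq\eta/2$. This is clear if $t_\ell=0$. If $t_\ell\neq0$, take $\eta=\min\{\lambda,\ulp(t_h)\}$, and use $|t_\ell|\leq\min\{|x_\ell|,|y_\ell|\}\leq\lambda/2$ and $|t_\ell|\leq\frac12\ulp(t_h)$.

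The error $e_\ell$ is a multiple of $\eta$. So either $e_\ell=0$ or $|t_\ell|\leq|e_\ell|/2$, and in both cases $|e_\ell|\leq2|r|$.

Assume $w_\ell\neq0$. Then $e_h\neq0$, and Lemma~\ref{lem:tail} gives $|r|\leq\frac12\lsb(e_h)$. We also have $|r|\leq|e_\ell|+|t_\ell|\leq3u\mu\leq\mu/4$. Thus $|r|\leq\rho/2$, where $\rho=\min\{\lsb(e_h),\mu/2\}$. As $s_h$ and $e_h$ are multiples of $\rho$, so is $w_\ell$.
\end{proof}

Line 5 is not covered by the analysis of 2Sum, because $g$ may differ from $\RN(x_\ell+y_\ell)$. Its second subtraction is nevertheless exact.

\begin{lemma}\label{lem:split}
We have $x'+y'=g$.
\end{lemma}

\begin{proof}
We must show that $g-x'\in\F$. This holds in each of the following cases:
\begin{itemize}
\item $g-y_\ell\in\F$, since then $g-x'=y_\ell$;
\item $g=t_h$, by (P4) for the pair $(x_\ell,y_\ell)$;
\item $g$ is a multiple of $\ulp(y_\ell)$, by (P3) for the pair $(g,-y_\ell)$.
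\end{itemize}
So we assume that $y_\ell\neq0$, that $g\neq t_h$, and that $g$ is not a multiple of $U=\ulp(y_\ell)$, and we prove that $g-y_\ell\in\F$. From $g\neq t_h$ we deduce $t_h+s_\ell\notin\F$. In particular $s_\ell\neq0$.

\emph{Case $\lambda<U$.} Then $|y_\ell|>\lambda$, so $|x_\ell|\leq\lambda/2\leq U/4$. Hence $t_h=y_\ell$: a tie is possible only if $|y_\ell|$ is a power of $2$, and it is then resolved in favor of $y_\ell$. By (P4) for the pair $(t_h,s_\ell)$, the number $g-y_\ell=g-t_h$ is in $\F$.

\emph{Case $\lambda\geq U$.} Now $s_\ell$ and $y_\ell$ are multiples of $U$. If one of $x_\ell$, $t_h$, $e_h$ were a multiple of $U$, then $g$ would be one too, by (P2). So these three numbers are nonzero, and $\ulp(x_\ell)$, $\ulp(t_h)$, and $G=\ulp(t_h+s_\ell)$ are all less than $U$.

In particular $s_\ell$ is a multiple of $\ulp(t_h)$, and (P3) gives $g=e_h-s_\ell$. Therefore $g-y_\ell$ is a multiple of $G$. Next, $t_h+s_\ell$ is a multiple of $\ulp(x_\ell)$ but is not in $\F$. This forces $\ulp(x_\ell)\leq G/2$, and so $|x_\ell|<2^{p-1}G$. Since $|t_\ell|\leq|x_\ell|$,
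\[
|g-y_\ell|=|x_\ell-t_\ell-e_\ell|\leq2|x_\ell|+G/2<2^pG+G/2 .
\]
Thus $|g-y_\ell|\leq2^pG$, and $g-y_\ell\in\F$ by (P2).
\end{proof}

\begin{lemma}\label{lem:v}
We have $|v-r|\leq\frac13|r|$. If $s_\ell=0$, then $v=r=t_\ell$.
\end{lemma}

\begin{proof}
By (P4) for the pair $(t_h,s_\ell)$, we have $s'=e_h-g$. So $s_\ell-s'=g-(e_h-s_\ell)$ is the rounding error of an FP subtraction. By (P1) it is an FP number, hence equal to $\delta_s$, and
\[
|\delta_s|\leq|t_h-(e_h-s_\ell)|=|e_\ell|\leq2|r|,
\]
where the last inequality is Lemma~\ref{lem:r}(c). Let $r'=x_\ell+y_\ell-g$. Then $r=r'+\delta_s$, so $|r'|\leq3|r|$.

In the same way, Lemma~\ref{lem:split} shows that $y_\ell-y'=x'-(g-y_\ell)$ is the rounding error of an FP subtraction. It is therefore equal to $\delta_y$, and $|\delta_y|\leq|x_\ell-(g-y_\ell)|=|r'|$. Consequently $x_\ell-x'=r'-\delta_y$ has absolute value at most $2|r'|$.

It remains to account for the roundings in $\delta_x$, $\delta$, and $v$. With $\bar u=u/(1+u)\leq1/33$, we obtain successively
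\begin{align*}
|\delta_x+\delta_y-r'|&\leq2\bar u\,|r'|,\\
|\delta+\delta_s-r|=|\delta-r'|&\leq(3\bar u+2\bar u^2)|r'|\leq(9\bar u+6\bar u^2)|r|,\\
|v-r|&\leq(10\bar u+15\bar u^2+6\bar u^3)|r|\leq0.32\,|r| .
\end{align*}

If $s_\ell=0$, then $g=e_h=t_h$ and $e_\ell=\delta_s=0$. The operations that produce $\delta$ are then exactly those of 2Sum$(x_\ell,y_\ell)$, so $v=\delta=t_\ell=r$.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{th:main}
Let $p\geq5$. For all DW numbers $(x_h,x_\ell)$ and $(y_h,y_\ell)$, Algorithm~\ref{alg:main}, which performs $23$ FP operations and no test, returns $\RN(x_h+x_\ell+y_h+y_\ell)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:r}(b), $S=w_h+w_\ell+r$.

\emph{Step 1: case $w_\ell\neq0$.} Lemmas~\ref{lem:r} and~\ref{lem:v} give the hypotheses of Lemma~\ref{lem:final}(A), so $z=\RN(S)$.

\emph{Step 2: case $w_\ell=0$ and $s_\ell\neq0$.} Let $H=\frac12\ulp(x_h+y_h)$. We have $\lambda\leq|s_\ell|\leq H$, and $\mu\leq4H$ by Lemma~\ref{lem:r}(a). Hence $|x_\ell+y_\ell|\leq\frac52H$ and $|t_h+s_\ell|\leq\frac72H$. Both bounds are below $4H$, so $|t_\ell|$ and $|e_\ell|$ are at most $2uH$. It follows that $|r|\leq4uH\leq H/8$, and $|v|\leq H/6$ by Lemma~\ref{lem:v}. On the other hand,
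\[
|w_h|=|s_h+e_h|\geq2^pH-4H>2^{p-1}H,
\]
so $\frac u2|w_h|>H/4$. Lemma~\ref{lem:final}(B) gives $z=\RN(S)$.

\emph{Step 3: case $w_\ell=0$ and $s_\ell=0$.} By Lemma~\ref{lem:v},
\[
w_h=s_h+t_h,\qquad v=t_\ell,\qquad S=w_h+v,\qquad z=\RN(w_h+\Phi(0,v)).
\]
There is nothing to prove if $v=0$. Assume $v\neq0$. Then $x_\ell+y_\ell\notin\F$, and the four inputs are nonzero. Let $G=\ulp(x_\ell+y_\ell)$. Since $G\leq2u\mu$, Lemma~\ref{lem:r}(a) shows that $s_h$ is a multiple of $2G$. Using (P2) for $t_h$, we find that
\begin{equation}\label{eq:grid}
w_h\text{ is a multiple of }G,\qquad |v|\leq G/2,\qquad |v|=G/2\ \Longrightarrow\ w_h\text{ is a multiple of }2G .
\end{equation}

(a) Suppose that $|S|\geq2^{p-2}G$. By \eqref{eq:grid}, $|w_h|\geq2^{p-2}G$ as well, and $w_h$ has the sign of $S$. Changing all signs if necessary, assume $v>0$, and let $\chi=\chi^+(w_h)$. The segment $[w_h,S]$ lies in a region where consecutive FP numbers are at least $G/2$ apart. Hence $\chi\geq G/4$ and $v\leq2\chi$.
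\begin{itemize}
\item If $v\leq\chi$, then $0\leq\Phi(0,v)<\chi$ by Lemma~\ref{lem:phi}(c) and monotonicity, so $z=w_h$. This is $\RN(S)$ if $v<\chi$. If $v=\chi$, then either $\chi=G/4$ or $\chi=v=G/2$. In both cases \eqref{eq:grid} shows that $w_h$ is a multiple of $4\chi$, so the tie between $w_h$ and $w_h+2\chi$ is resolved in favor of $w_h$.
\item If $\chi<v\leq2\chi$, then $\chi<\Phi(0,v)\leq\Phi(0,2\chi)<2\chi$ by Lemma~\ref{lem:phi}(c). So $z=w_h+2\chi=\RN(S)$.
\end{itemize}

(b) Suppose that $|S|<2^{p-2}G$. Then $|S|<\frac12|x_\ell+y_\ell|$, so $s_h=x_h+y_h$ is nonzero and its sign is opposite to that of $x_\ell+y_\ell$. Changing all signs if necessary, assume $s_h>0$. Let $\xi_x=\chi^-(x_h)$ and $\xi_y=\chi^-(y_h)=\chi^+(-y_h)$. Since the inputs are DW numbers, $x_\ell\geq-\xi_x$ and $y_\ell\geq-\xi_y$.

If some FP number lay strictly between $-y_h$ and $x_h$, we would have $s_h\geq2\xi_x+2\xi_y\geq2|x_\ell+y_\ell|$. This would give $S\geq|x_\ell+y_\ell|$, a contradiction. So $-y_h$ and $x_h$ are consecutive FP numbers. Thus $\xi_x$ and $\xi_y$ have a common value $\xi$, we have $s_h=2\xi$, and
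\[
S=(\xi+x_\ell)+(\xi+y_\ell)
\]
is a sum of two nonnegative terms. As $x_\ell+y_\ell\notin\F$, we have $-2\xi<x_\ell+y_\ell<0$. Hence $G\leq2u\xi$ and $0<S<\xi/2$.

It follows that $x_\ell$ and $y_\ell$ lie in $[-\xi,-\xi/2)$. They are therefore multiples of $u\xi$, and so are $S$ and $v$. By (P2), $S\in\F$. From $0<|v|\leq G/2\leq u\xi$ we deduce that $|v|=u\xi$, so $|v|$ is a power of $2$ and $|v|\leq S$. Lemma~\ref{lem:phi}(c) now yields
\[
|w_h+\Phi(0,v)-S|=|\Phi(0,v)-v|<\frac u2|v|\leq\frac u2S .
\]
Since $\chi^\pm(S)\geq\frac u2S$, we conclude that $z=S=\RN(S)$.
\end{proof}

As in~\cite[Section~2.1]{GMO}, we can first turn sums and products of two FP numbers into DW numbers with 2Sum and 2ProdFMA.

\begin{corollary}\label{cor:four}
If $p\geq5$, then $\RN(ab+cd)$, $\RN(a+b+cd)$, and $\RN(a+b+c+d)$ can be computed for all $a,b,c,d\in\F$, without tests, in $27$, $31$, and $35$ FP operations respectively.
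\end{corollary}

\section{Other expressions}

\subsection{The product of three numbers}

Reducing $abc$ to a sum of two DW numbers, as in~\cite{GMO}, ignores the fact that one of the two is much smaller than the other. It is cheaper to use Lemma~\ref{lem:final} directly.

\begin{algorithm}[H]
\caption{\textbf{--~NoTest-Prod3}$(a,b,c)$.}
\label{alg:abc}
\begin{algorithmic}[0]
\STATE $(\pi,\tau)\gets\textnormal{2ProdFMA}(a,b)$
\STATE $y\gets\RN(\tau c)$
\STATE $w_h\gets\RN(\pi c+y)$
\STATE $g\gets\RN(\pi c-w_h)$
\STATE $w_\ell\gets\RN(g+y)$
\STATE $h\gets\RN(g-w_\ell)$
\STATE $v\gets\RN(\tau c+h)$
\RETURN $\textnormal{FinalRound}(w_h,w_\ell,v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:abc}
Let $p\geq5$. For all $a,b,c\in\F$, Algorithm~\ref{alg:abc}, which performs $11$ FP operations and no test, returns $\RN(abc)$.
\end{theorem}

\begin{proof}
The case $abc=0$ is immediate. Otherwise, let $\gamma=\ulp(\pi)\,\ulp(c)$. The product $\pi c$ is a multiple of $\gamma$, and $2^{2p-2}\gamma\leq|\pi c|\leq(2^p-1)^2\gamma$. Also $|\tau c|\leq(2^p-1)\gamma/2$, which is an FP number, so $|y|<2^{p-1}\gamma$. Therefore
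\[
2^{2p-3}\gamma<|\pi c+y|<2^{2p}\gamma .
\]
This shows that $w_h$ is a multiple of $\gamma$, and that $X=\pi c+y-w_h$ satisfies $|X|\leq2^{p-1}\gamma$. Hence $\pi c-w_h=X-y$ is a multiple of $\gamma$ of absolute value less than $2^p\gamma$. So $g=\pi c-w_h$ and $w_\ell=\RN(X)$. Since $\ulp(y)\leq\gamma/2$, (P3) gives $h=g-w_\ell$. Thus $v=\RN(r)$, where
\[
r=abc-w_h-w_\ell=X+\theta-w_\ell,\qquad\theta=\tau c-y .
\]

If $X=0$, then $w_\ell=0$, and $|r|$ and $|v|$ are at most $\gamma/4$. Since $\frac u2|w_h|\geq2^{p-4}\gamma$, Lemma~\ref{lem:final}(B) applies.

If $X\neq0$, we check the hypotheses of Lemma~\ref{lem:final}(A). Let $\eta=\ulp(y)$ if $y\neq0$, and $\eta=\gamma$ otherwise. Then $X$ is a multiple of $\eta$ and $|\theta|\leq\eta/2$, so Lemma~\ref{lem:tail} gives (ii). Condition (iii) follows from $v=\RN(r)$. As $\RN(w_h+X)=w_h$, the number $X$ lies in $[-\chi^-(w_h),\chi^+(w_h)]$, and so does $w_\ell=\RN(X)$. Finally, if $r=0$, then $X-w_\ell=-\theta$ is a multiple of $\eta$ of absolute value at most $\eta/2$. In that case $w_\ell=X$ and $\RN(w_h+w_\ell)=w_h$. This proves (i).
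\end{proof}

\subsection{Sums of any length, dot products, and polynomials}

For longer sums, we combine FinalRound with the nonadjacent expansions of Shewchuk~\cite{Shewchuk}. We list their terms from the most significant to the least significant, and we allow zeros anywhere.

\begin{definition}
A sequence $(f_1,\dots,f_m)$ of FP numbers is \emph{nonadjacent} if $|f_j|<\frac12\lsb(f_i)$ whenever $i<j$ and $f_i\neq0$.
\end{definition}

Shewchuk proves the following~\cite[Theorem~10]{Shewchuk}. If $p\geq3$ and ties are broken to even, his algorithm Grow-Expansion, which consists of $m$ calls to 2Sum, transforms a nonadjacent sequence of length $m$ and one further FP number into a nonadjacent sequence of length $m+1$ with the same total sum. By repeating it, one turns any $n$ FP numbers into a nonadjacent sequence of length $n$, in $3n(n-1)$ operations and without tests.

In a nonadjacent sequence,
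\begin{equation}\label{eq:nonadj}
f_i\neq0\ \Longrightarrow\ \Bigl|\sum_{j>i}f_j\Bigr|<\tfrac12\lsb(f_i).
\end{equation}
This follows by downward induction on $i$, since the first nonzero $f_j$ with $j>i$ satisfies $|f_j|\leq\frac12\lsb(f_i)-\lsb(f_j)$.

Define Sweep$(f_1,\dots,f_m)$ as follows. Set $\sigma\gets f_1$, perform $(\sigma,\varepsilon_i)\gets\textnormal{Fast2Sum}(\sigma,f_i)$ for $i=2,\dots,m$, and return $\sigma$ and the sequence $(\varepsilon_2,\dots,\varepsilon_m)$.

\begin{lemma}\label{lem:sweep}
Apply Sweep to a nonadjacent sequence with sum $T$. Then $(\varepsilon_2,\dots,\varepsilon_m)$ is nonadjacent and has sum $T-\sigma$. Either all the $\varepsilon_i$ are zero, or there is a DW number $(\sigma,\varepsilon)$ with $\varepsilon\neq0$ such that
\[
|T-\sigma-\varepsilon|<\tfrac12|\varepsilon|\qquad\text{and}\qquad|T-\sigma|\leq\tfrac12\lsb(\sigma).
\]
In both cases $|T-\sigma|\leq\frac32u|\sigma|$.
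\end{lemma}

\begin{proof}
As long as the previous errors vanish, step $i$ starts with $\sigma=f_1+\dots+f_{i-1}$. If $f_i\neq0$, this is a multiple of $\lsb(f_i)$, so (P3) applies. This settles the case where all the $\varepsilon_i$ are zero.

Otherwise, let $k$ be the first index with $\varepsilon_k\neq0$. Put $\varepsilon=\varepsilon_k$, $\eta=\lsb(f_k)$, and $X=f_1+\dots+f_k$. After step $k$, we have $\sigma=\RN(X)$ and $\varepsilon=X-\sigma$, and $X$ and $\varepsilon$ are nonzero multiples of $\eta$. For $i>k$,
\[
|f_i|<\eta/2\leq|\varepsilon|/2\leq\tfrac14\ulp(\sigma),
\]
so step $i$ leaves $\sigma$ unchanged and gives $\varepsilon_i=f_i$. The returned sequence is $(0,\dots,0,\varepsilon,f_{k+1},\dots,f_m)$. It has sum $T-\sigma$, and it is nonadjacent because $\lsb(\varepsilon)\geq\eta$. By \eqref{eq:nonadj}, $|T-X|<\eta/2$. This gives the first inequality, and Lemma~\ref{lem:tail} gives the second. The last claim follows from $|\varepsilon|\leq u|\sigma|$.
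\end{proof}

\begin{algorithm}[H]
\caption{\textbf{--~NoTest-Sum}$(a_1,\dots,a_n)$, for $n\geq3$.}
\label{alg:sum}
\begin{algorithmic}[0]
\STATE $f\gets$ the nonadjacent sequence obtained from $a_1,\dots,a_n$ by Grow-Expansion
\STATE $(\sigma_1,f')\gets\textnormal{Sweep}(f)$
\STATE $(\sigma_2,f'')\gets\textnormal{Sweep}(f')$
\STATE $v\gets$ the first output of $\textnormal{Sweep}(f'')$ \hfill // its errors are not computed
\STATE $(w_h,w_\ell)\gets\textnormal{Fast2Sum}(\sigma_1,\sigma_2)$
\RETURN $\textnormal{FinalRound}(w_h,w_\ell,v)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sum}
Let $p\geq5$ and $n\geq3$. For all $a_1,\dots,a_n\in\F$, Algorithm~\ref{alg:sum} returns $\RN(a_1+\dots+a_n)$. It performs no test and $3n^2+4n-6$ FP operations, three of which are FMAs.
\end{theorem}

\begin{proof}
The number of operations is $3n(n-1)+3(n-1)+3(n-2)+(n-3)+3+3$.

Let $S=a_1+\dots+a_n$, and let $r=S-\sigma_1-\sigma_2$ be the sum of $f''$. If all the terms of $f'$ are zero, then $\sigma_2=v=0$ and the output is $\sigma_1=S$. Otherwise, let $(\sigma_1,\varepsilon)$ be the DW number that Lemma~\ref{lem:sweep} provides for the first sweep. Then $\sigma_2+r$ lies strictly between $\varepsilon/2$ and $3\varepsilon/2$. The same lemma, for the second sweep, gives $|r|\leq\frac32u|\sigma_2|$. So $\sigma_2$ has the sign of $\varepsilon$, and $0<|\sigma_2|<2|\varepsilon|\leq\ulp(\sigma_1)$.

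Consequently $\sigma_1+\sigma_2$ lies strictly between $\sigma_1$ and one of its FP neighbors, and $\sigma_1$ is a multiple of $\lsb(\sigma_2)$. By (P3), $(w_h,w_\ell)$ is a DW number with sum $\sigma_1+\sigma_2$, and $w_\ell$ is a nonzero multiple of $\lsb(\sigma_2)$. Lemma~\ref{lem:sweep} for the second sweep then gives $|r|\leq\frac12\lsb(\sigma_2)\leq\frac12\lsb(w_\ell)$. For the third sweep it gives $|v-r|\leq\frac32u|v|$, and hence $|v-r|\leq\frac13|r|$. We conclude with Lemma~\ref{lem:final}(A).
\end{proof}

Repeated calls to 2ProdFMA write a product of $k$ FP numbers exactly as a sum of $2^{k-1}$ FP numbers. We can do this for each monomial of a polynomial, and add zeros if there are fewer than three terms.

\begin{corollary}\label{cor:poly}
Let $p\geq5$, and let $P$ be a polynomial in $m$ variables with coefficients in $\F$. There is a fixed sequence of FP additions, subtractions, multiplications, and FMAs that returns $\RN(P(x))$ for every $x\in\F^m$. Its length depends only on the number and the degrees of the monomials of $P$.
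\end{corollary}

\section{Why the FMA is needed}

The impossibility result of Kornerup et al.~\cite{KLLM} concerns additions and subtractions. A short argument in the same spirit shows that multiplications and divisions do not help. The proof relies on the exponent range being unbounded, and we make no such claim for a bounded range.

\begin{theorem}\label{th:nofma}
With an unbounded exponent range, no fixed sequence of rounded-to-nearest operations $+$, $-$, $\times$, $\div$, with arbitrary constants in $\F$, returns the correctly rounded sum of every pair of DW numbers. The same is true for $\RN(ab+cd)$.
\end{theorem}

\begin{proof}
Suppose that such a program exists. Run it on the DW numbers $(1,u)$ and $(\varepsilon,0)$, where $\varepsilon=\pm2^{-N}$. We claim that, for all large enough $N$, each variable equals $C\varepsilon^k$, where $C\in\F$ and $k\in\mathbb{Z}$ depend neither on $N$ nor on the sign of $\varepsilon$.

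This is true of the inputs and of the constants. Consider an operation on $C\varepsilon^k$ and $C'\varepsilon^{k'}$. By (P1), the rounded product is $\RN(CC')\varepsilon^{k+k'}$. A quotient is defined only if $C'\neq0$, and it is then rounded to $\RN(C/C')\varepsilon^{k-k'}$. A sum or difference is exact if $CC'=0$, and it is rounded to $\RN(C\pm C')\varepsilon^k$ if $k=k'$. In the remaining case, the term with the higher power of $\varepsilon$ is absorbed once $N$ is large enough. The claim follows by induction.

The output must be $1+2u$ for all small $\varepsilon>0$, which forces $k=0$ and $C=1+2u$. But it must be $1$ for small $\varepsilon<0$, a contradiction. For $ab+cd$, apply the same argument to $(a,b,c,d)=(\alpha,\beta,1,\varepsilon)$, for which the result must be $L+2u$ or $L$ according to the sign of $\varepsilon$.
\end{proof}

\section{Comparison of costs}

Table~\ref{tab:cost} compares our algorithms with the faster algorithm of~\cite{GMO}, combined with the reductions given there. For the sum of two DW numbers, that algorithm executes between $23$ and $25$ operations and at least one test, depending on the input. Algorithm~\ref{alg:main} therefore never executes more operations than it does.

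\begin{table}[H]
\caption{Worst-case numbers of FP operations and tests used to obtain a correctly rounded result.}
\label{tab:cost}
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
& \multicolumn{2}{c|}{\cite[Algorithm~9]{GMO}, $p\geq6$} & \multicolumn{2}{c|}{This paper, $p\geq5$}\\
Expression & operations & tests & operations & tests\\
\hline
$(x_h+x_\ell)+(y_h+y_\ell)$ & 25 & 4 & 23 & 0\\
$ab+cd$ & 29 & 4 & 27 & 0\\
$a+b+cd$ & 33 & 4 & 31 & 0\\
$a+b+c+d$ & 37 & 4 & 35 & 0\\
$abc$ & 31 & 4 & 11 & 0\\
$a_1+\dots+a_n$, $n\geq3$ & -- & -- & $3n^2+4n-6$ & 0\\
\hline
\end{tabular}
\end{center}
\end{table}

These figures are operation counts. We have not run or timed the algorithms. All inputs go through the same instructions, so the algorithms can be applied lane by lane to vectors without masks. On the other hand, the longest chain of dependent operations has length $15$ in Algorithm~\ref{alg:main}, against $12$ (tests not counted) in~\cite[Algorithm~9]{GMO}, so a single scalar evaluation need not finish sooner.

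\section*{Conclusion}

In binary arithmetic of precision $p\geq5$ with an FMA, and in the absence of underflow and overflow, the sum of two DW numbers can be rounded to nearest, ties to even, by a fixed sequence of $23$ operations. The same three-FMA final step gives test-free correct rounding of $abc$ in $11$ operations, and of any fixed sum, dot product, or polynomial with FP coefficients. We do not know whether the counts $23$ and $11$ are minimal.

\end{document}
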